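# Exact information bounds for the Sharpe ratio in long-memory stochastic volatility models with non-Gaussian shocks

Claude

*Autonomous unpublished manuscript*

**Abstract:** When volatility has long memory with parameter $d$, the sample Sharpe ratio converges at the slow rate $n^{1/2-d}$. We determine how much better any estimator can do. The volatility shocks may have any law with finite exponential moments, including a discrete law. We prove that the model is locally asymptotically normal in the volatility level, with or without leverage, so the slow rate cannot be improved. The information is Adenstedt's Gaussian constant times an explicit infinite product. Without leverage, not knowing the law of the shocks deletes exactly the first factor of this product. Estimators computed from the returns alone come arbitrarily close to the resulting bound, and their variances can be estimated consistently. The sample ratio is nearly efficient for Gaussian shocks, but its efficiency can be arbitrarily small for other shocks.

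## 1. Introduction

Asset returns are nearly uncorrelated, while their squares remain correlated over long lags. The long-memory stochastic volatility (LMSV) model of Breidt, Crato and de Lima [3] reproduces both facts. It takes the form

$$(1.1)\qquad r_t=\mu+e^{\theta+x_t}\varepsilon_t,\qquad x_t=\sum_{j=0}^\infty a_jz_{t-j},$$

where $a_j\sim Cj^{d-1}$ and $0<d<1/2$. The Sharpe ratio is $SR=(\mu-r_f)/\sigma$, where $\sigma^2=\operatorname{var}(r_t)$ and $r_f\ne\mu$ is the risk-free rate. Lo [9] obtained $\sqrt n$-normality of the sample ratio under weak dependence. Ho [6] showed that under (1.1), with shocks $z_t$ that need not be Gaussian, the rate falls to $n^{1/2-d}$. That result concerns one estimator. It leaves open how accurately the returns determine the Sharpe ratio.

For a directly observed long-memory series, Adenstedt [1] found the variance of the best linear estimator of the mean. Likelihood theory for such series was developed by Hallin et al. [4], Robinson [10] and Takabatake, Yu and Zhang [12], among others. In (1.1) the series $x_t$ is hidden and is not Markov, so neither these results nor the hidden Markov theory of Bickel and Ritov [2] applies.

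The closest work is that of Zhang and Xiao [15]. They prove local asymptotic normality (LAN), jointly in the level and three covariance parameters, when $x_t$ and $\varepsilon_t$ are Gaussian and independent. They use block approximations, an innovation transformation and conditional Poincaré inequalities. The first two devices have counterparts below. The third rests on log-concavity, which general shocks do not have.

In this paper we find the exact bound without assuming that the shocks have a density. The main difficulty is that a change of level amounts to a translation of the shocks, and a discrete law has no score for translations. We construct a substitute score from the return noise and show that it has short memory. We then prove LAN by a variational argument, similar in spirit to Varadhan's nongradient method [14], which requires no control of the conditional law of the hidden process.

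Section 2 gives the assumptions and a class of estimators. The results are stated in Section 3 and proved in Section 4.

## 2. LMSV models: the sample ratio and its competitors

Write $S_t=\operatorname{sign}\varepsilon_t$ and $\eta_t=\log|\varepsilon_t|-E\log|\varepsilon_t|$. Let $\|\cdot\|$ denote the $L^2$ norm. We assume the following.

**(A)** $\sum a_jw^j=(1-w)^{-d}a^*(w)$, where $a^*$ is analytic and has no zeros in a neighborhood of the closed unit disc, and $\alpha=a^*(1)>0$.

**(B)** The pairs $\xi_t=(\varepsilon_t,z_{t+1})$ are iid, $E\varepsilon_t=Ez_t=0$ and $Ez_t^2=1$. The expectations $E(\varepsilon_t^8+|\varepsilon_t|^{-1/2})$ and $e^{\Lambda(\lambda)}=Ee^{\lambda z_t}$, $\lambda\in\mathbb R$, are finite. The shock $z_{t+1}$ is not almost surely a function of $\varepsilon_t$.

**(C)** Given $\zeta_t=(S_t,z_{t+1})$, the variable $\eta_t$ has a positive continuous density $p(\cdot\mid\zeta_t)$. For some $\psi_t=\psi(\xi_t)\in L^2$,

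$$\Big\|\frac{p(\eta_t-u\mid\zeta_t)}{p(\eta_t\mid\zeta_t)}-1-u\psi_t\Big\|=O(u^2),\qquad u\to0.$$

Condition (A) is stronger than $a_j\sim Cj^{d-1}$, and covers all causal invertible FARIMA filters. Dependence between $\varepsilon_t$ and $z_{t+1}$ is called leverage. Without leverage, as in [6], condition (C) concerns only $\varepsilon_t$, and it holds for normal and Student laws. It also holds when $\xi_t$ is bivariate normal with correlation in $(-1,1)$.

A *feature* is a variable

$$g=G\Big(\log\Big|\frac{r_2-\mu}{r_1-\mu}\Big|,\dots,\log\Big|\frac{r_m-\mu}{r_{m-1}-\mu}\Big|,\ S_1,\dots,S_m\Big),$$

where $m$ is arbitrary and $G$ is bounded, with bounded derivatives of all orders in its real arguments. Let $g_t$ be its shift by $t$. Features do not involve $\theta$, but they may reveal something about the shocks. Define $R\in[0,1]$ by

$$(2.1)\qquad 1-R^2=\inf_g\lim_{n\to\infty}\frac1n\operatorname{var}\sum_{t=1}^n(z_t-g_t).$$

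Thus $R^2$ is the share of the long-run variance of the shocks that features can explain.

This suggests using features as control variates. Let $w$ be a step function on $(0,1]$ with $\int w=1$. Let $g(\tau)=\sum_i\omega_i(\tau)g^i$ be a finite combination of features, where the $\omega_i$ are step functions with $\int\omega_i=0$. With $\hat\mu$ the sample mean, put

$$(2.2)\qquad \hat\sigma_w^2=\frac1n\sum_tw(t/n)(r_t-\hat\mu)^2,\qquad \widetilde{SR}=\frac{\hat\mu-r_f}{\hat\sigma_w}\exp\Big\{n^{d-1}\sum_t\hat g_t(t/n)\Big\}.$$

Here $\hat g$ is $g$ with $\hat\mu$ in place of $\mu$. Such sums always run over the observed terms. The choice $w=1$, $g=0$ gives the sample ratio. Its error, multiplied by $n^{1/2-d}$, has limiting variance $SR^2V_0$, where

$$V_0=\frac{\alpha^2\,\Gamma(1-2d)}{(1+2d)\Gamma(1+d)\Gamma(1-d)}.$$

## 3. Information bounds for LMSV models and their linear filters

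We shall prove that $R<1$. Define $\kappa\ge0$ and $I_0$ by

$$(3.1)\qquad \sinh\pi\kappa=\frac{R}{\sqrt{1-R^2}}\sin\pi d,\qquad I_0=\frac{\Gamma(1-d)^2}{\alpha^2\,\Gamma(1-2d)\Gamma(2-2d)}.$$

The number $1/I_0$ is Adenstedt's constant. Put

$$(3.2)\qquad I=I_0\prod_{k=0}^\infty\frac{1+\kappa^2/(k+d)^2}{1+\kappa^2/(k+1-d)^2},\qquad I_*=I_0\prod_{k=1}^\infty\frac{1+\kappa^2/(k+d)^2}{1+\kappa^2/(k+1-d)^2}.$$

Let $P_{n,u,c}$ be the law of $r_1,\dots,r_n$ after two changes. First, $\theta$ becomes $\theta+un^{d-1/2}$. Second, the law of $\xi_t$ is tilted by $\exp\{cz_{t+1}/\sqrt n-\Lambda(c/\sqrt n)\}$, and the shocks are recentered by subtracting $m_n=\Lambda'(c/\sqrt n)$.

Call a sequence of models with the same $a_j$ *regular* if $(\mu_n,\theta_n)\to(\mu,\theta)$ and the laws of $\xi_t$ converge weakly to the given law, with zero means and with each expectation in (B) bounded in $n$. A fixed model is regular. So is $P_{n,u,c}$ if $c=0$ or if there is no leverage. We write $SR_n$ for the Sharpe ratio of the $n$th model.

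**Theorem.** *Assume (A)–(C). Then $R<1$ and the following hold.*

(i) *There are statistics $\Delta_n$ such that, under $P_{n,0,0}$ and for every $u$,*

$$(3.3)\qquad \log\frac{dP_{n,u,0}}{dP_{n,0,0}}=u\Delta_n-\frac{u^2}2I+o_p(1),\qquad \Delta_n\xrightarrow{d}N(0,I).$$

(ii) *Suppose there is no leverage. For some $c_*$, the family $P_{n,u,c_*u}$ satisfies (3.3) with $I_*$ in place of $I$. For all estimators $T_n$ and every continuous, even loss $L\ge0$ that is nondecreasing on $[0,\infty)$,*

$$(3.4)\qquad \sup_{U\text{ finite}}\liminf_{n\to\infty}\max_{u\in U}E_{n,u,c_*u}\,L\big(n^{1/2-d}(T_n-SR_n)\big)\ge EL\big(N(0,SR^2/I_*)\big).$$

(iii) *There are estimators $\widetilde{SR}_{n,p}$, $\hat V_{n,p}$ and $\hat d_n$, $p\ge1$, depending only on the returns and $r_f$, with the following properties. For every model satisfying (A)–(C), and along every regular sequence,*

$$(3.5)\qquad n^{1/2-d}(\widetilde{SR}_{n,p}-SR_n)\xrightarrow{d}N(0,SR^2V_p),\qquad \lim_{p\to\infty}V_p=1/I_*.$$

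*Moreover $\hat V_{n,p}\to V_p$ and $(\hat d_n-d)\log n\to0$ in probability.*

Part (i) implies (3.4) with $c_*$ replaced by $0$ and $I_*$ by $I$. Hence Ho's rate is optimal even if everything except $\theta$ is known. Parts (ii) and (iii) identify $SR^2/I_*$ as the exact semiparametric bound in the model without leverage. Part (iii) also gives asymptotically exact confidence intervals, with standard error $|\widetilde{SR}_{n,p}|\hat V_{n,p}^{1/2}n^{\hat d_n-1/2}$. We do not claim that $I_*$ is the exact bound under leverage of unknown form.

Every factor in (3.2) exceeds one when $R>0$, and both products tend to infinity as $R\to1$. The next result says when these cases occur.

**Proposition.** (a) *Without leverage, $R=0$ if and only if $z_t$ is normal.*

(b) *In general, $R\ge|\operatorname{corr}(z_{t+1},S_t)|$.*

(c) *Suppose $z_t=\pm1$ and all the $a_j$ are multiplied by $\lambda$. Then $R\to1$ as $\lambda\to\infty$.*

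Thus Adenstedt's constant can be beaten for every non-normal shock law in the model without leverage, even when that law is unknown. The efficiency of the sample ratio is $1/(V_0I_*)$. For normal shocks it lies between $0.98$ and $1$ (Samarov and Taqqu [11]). Comparison with a telescoping product gives $I_*/I_0\le1+\kappa^2$, so the efficiency exceeds $0.9$ whenever $R^2\le1/2$. In case (c) it tends to zero.

The lower bounds extend to invertible versions of the filtered model in [6].

**Corollary.** *Suppose there is no leverage and the density of $\varepsilon_t$ has bounded variation. Let $y_t=\mu+\sum_{j\ge0}b_j(r_{t-j}-\mu)$, where $\sum j|b_j|<\infty$ and $\sum b_jw^j\ne0$ for $|w|\le1$. Then parts (i) and (ii) hold for $y_1,\dots,y_n$ and the Sharpe ratio of $y_t$, with the same $I$ and $I_*$.*

## 4. Proofs

Lemmas 1–5 concern small translations of a whitened version of the log absolute returns. Lemmas 6 and 7 turn these results into an upper bound on the information in the sample. Lemma 8 supplies statistics that match this bound, and the match forces LAN.

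### 4.1. Preliminaries

We write $|h|$ for the Euclidean norm and $\lesssim$ for an inequality up to a constant. The affinity $\operatorname{aff}(P,Q)=\int\sqrt{dP\,dQ}$ is multiplicative over products, does not decrease under measurable maps, and is uniformly continuous in total variation.

Let $\sum\pi_jw^j=1/\sum a_jw^j$ and $\Pi_j=\sum_{i\le j}\pi_i$. Condition (A) gives the standard expansions

$$(4.1)\qquad a_j=\frac{\alpha j^{d-1}}{\Gamma(d)}\big(1+O(j^{-1})\big),\qquad \pi_j\sim-\frac{d\,j^{-1-d}}{\alpha\Gamma(1-d)},\qquad \Pi_j\sim\frac{j^{-d}}{\alpha\Gamma(1-d)}.$$

In particular $a_j-a_{j-1}=O(j^{d-2})$, $\sum\pi_j=0$ and $\varrho_l:=\sum_j|a_ja_{j+l}|=O(l^{2d-1})$. Put

$$Y_t=x_t+\eta_t,\qquad W_t=\sum_{j\ge0}\pi_jY_{t-j}=z_t+\sum_{j\ge0}\pi_j\eta_{t-j},\qquad X_t=(W_t,S_t).$$

Let $\mathcal F_t=\sigma(\xi_j:j\le t)$ and $\mathcal G_t=\sigma(\varepsilon_j,z_j:j\le t)$, so that $\mathcal F_{t-1}\subset\mathcal G_t\subset\mathcal F_t$.

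For a square integrable function $U$ of $(\xi_t)$, with shifts $U_t$, define

$$\bar U_n=n^{-1/2}\sum_{t=1}^n(U_t-EU),\qquad \|U\|_{\mathcal H}=\limsup_n\|\bar U_n\|.$$

Let $\mathcal H$ be the closure, in this seminorm, of the functions of finitely many $\xi_t$. Three properties pass to $\mathcal H$ from finitely dependent sequences:

- the limit $\langle U,U'\rangle=\lim E\bar U_n\bar U_n'$ exists;
- the sequence $\bar U_n^2$ is uniformly integrable;
- sums weighted by step functions satisfy the multivariate central limit theorem.

A linear process with summable coefficients is at distance zero from its innovation times the sum of the coefficients. Thus $\|W-z\|_{\mathcal H}=0$.

Let $\mathcal P_l=E(\cdot\mid\mathcal F_l)-E(\cdot\mid\mathcal F_{l-1})$. Let $E_l$ integrate out $\xi_l$ alone, and put $D_l=1-E_l$. For centered $U$,

$$(4.2)\qquad \Big\|\sum_t h_tU_t\Big\|\le|h|\sum_l\|\mathcal P_lU\|,$$

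$$(4.3)\qquad \Big\|\sum_t h_tU_t\Big\|^2\le|h|^2\sum_l\|D_lU\|^2\quad\text{if }E_kU=0\text{ for some }k.$$

The first is Hannan's bound [5]. It holds because the shifts of $\mathcal P_lU$ are orthogonal. The second is a discrete form of the Skorokhod integral bound. It follows from Cauchy–Schwarz and

$$|EUU_j|=|E(D_{k+j}U)(D_kU_j)|\le\|D_{k+j}U\|\,\|D_{k-j}U\|.$$

If either bound is finite, then $U\in\mathcal H$. For (4.2), approximate finitely many $\mathcal P_lU$ separately. For (4.3), condition on $\xi_{-m},\dots,\xi_m$ and use dominated convergence. Features belong to $\mathcal H$, since $\|\mathcal P_lg\|=O(|l|^{d-2})$.

### 4.2. A score with short memory

**Lemma 1.** *There is a centered $s\in\mathcal H$ with $\|\sum h_js_j\|\lesssim|h|$ such that*

$$E\,\partial\Phi/\partial W_j=E\,\Phi s_j$$

*whenever $\Phi$ is a bounded function of $(\varepsilon_t,z_t)_{t<j}$ and $X_j,\dots,X_n$, with bounded continuous derivatives in $W_j,\dots,W_n$.*

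*Proof.* Take $j=0$. Adding $ua_k$ to $\eta_k$ for every $k\ge0$ adds $u$ to $W_0$ and fixes all other $W_t$. By (C), the identity therefore holds with $\Psi=\sum_{k\ge0}a_k\psi_k$ in place of $s$. But $\Psi$ has long memory. We remove it by subtracting variables orthogonal to every $\Phi$.

Put

$$q=\big(z_0-E[z_0\mid\varepsilon_{-1},\,|z_0|\le A]\big)1\{|z_0|\le A\}.$$

Then $q$ is a bounded function of $\xi_{-1}$ and $E(q\mid\mathcal G_{-1})=0$. By (B) we can fix $A$ with $Eqz_0=Eq^2>0$. Fix an integer $m>1/(1-2d)$. Choose $k_0$ so that the estimate in (C) applies to $|u|\le(m+A)|a_k|$ for all $k\ge k_0$. Choose a set $B$ with $P(\zeta_0\in B)>0$ such that $p(y\mid\zeta)$ is bounded away from zero for $\zeta\in B$ and $|y|\le1+A\max|a_k|$.

For $\nu\in\{1,\dots,m\}$ define

$$p_k(y,\zeta)=\begin{cases}1_{[0,1]}(y)1_B(\zeta)/P(\zeta_0\in B),&k<k_0,\\ p(y-\nu a_k\mid\zeta),&k\ge k_0,\end{cases}$$

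and

$$G_k=\frac{p_k(\eta_k+a_kz_0,\zeta_k)}{p(\eta_k\mid\zeta_k)},\qquad N_\nu=q\prod_{k\ge0}G_k.$$

Given $\xi_{-1}$, the $G_k$ are independent with mean one. On $\{|z_0|\le A\}$, write $G_k=G_k'+e_k$ with $G_k'=1+(\nu-z_0)a_k\psi_k$. By (C), the conditional $L^2$ norm of $e_k$ is at most a constant $\epsilon_k$, where $\sum\epsilon_k<\infty$. In particular the product converges in $L^2$.

We claim that $EN_\nu\Phi=0$. The factors with $k>n$ integrate to one. In the integral over $\xi_0,\dots,\xi_n$, the denominators of the $G_k$ cancel the densities of the $\eta_k$. Substitute $y_k=\eta_k+a_kz_0$. Since $\sum_{k=0}^t\pi_{t-k}a_k=1\{t=0\}$, neither $\Phi$ nor $\prod p_k(y_k,\zeta_k)$ then depends on $z_0$. The integral is $q$ times a $\mathcal G_{-1}$-measurable variable, which proves the claim.

Next put $Z=q\prod G_k'$. Telescoping gives

$$N_\nu-Z=\sum_kT_k,\qquad T_k=qe_k\prod_{l<k}G_l\prod_{l>k}G_l'.$$

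We have $E_kT_k=0$ and $\|T_k\|\lesssim\epsilon_k$. For $l\ge0$, $l\ne k$, we also have $\|D_lT_k\|\lesssim\epsilon_k(|a_l|+\epsilon_l)$. Hence $\sum_l\|D_lT_k\|^2\lesssim\epsilon_k^2$. By (4.3) and summation over $k$, the variable $N_\nu-Z$ lies in $\mathcal H$ and satisfies the bound required of $s$. The same is true of $D_{-1}Z$, because $\sum_l\|D_lZ\|^2<\infty$.

What remains is

$$E_{-1}Z=\sum_{i\ge1}c_i(\nu)H_i,\qquad c_i(\nu)=Eq(\nu-z_0)^i,\qquad H_i=\sum_{k_1<\dots<k_i}\prod_{l=1}^ia_{k_l}\psi_{k_l}.$$

The part with $i>m$ has covariance at lag $l$ bounded by $\sum_{i>m}(A'\varrho_l)^i/i!\lesssim\varrho_l^{m+1}$, for a constant $A'$. This is summable. The same bound holds for any subcollection of its terms, so this part lies in $\mathcal H$ by dominated convergence.

Finally, $c_i$ is a polynomial of degree exactly $i-1$, since $Eq=0$ and $Eqz_0\ne0$. Hence there are $\lambda_1,\dots,\lambda_m$ with $\sum_\nu\lambda_\nu c_i(\nu)=1\{i=1\}$ for $i\le m$. Since $H_1=\Psi$, all of $H_1,\dots,H_m$ cancel in $s=\Psi-\sum\lambda_\nu N_\nu$. □

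Let $\mathbf X_n=((\varepsilon_t,z_t)_{t\le0},X_1,\dots,X_n)$. *Translation by $h\in\mathbb R^n$* adds $h_t$ to $W_t$ and fixes all other coordinates. Integrating Lemma 1 along a segment shows, uniformly in $n$, that

$$(4.4)\qquad \text{translation by }h\text{ changes the law of }\mathbf X_n\text{ by }O(|h|)\text{ in total variation.}$$

This remains true after a $\mathcal G_0$-measurable vector is subtracted from $W$. Subtracting the contribution of $(\eta_t)_{t<0}$ makes $(X_1,\dots,X_n)$ independent of $\mathcal F_{-1}$. So (4.4) also holds for the conditional law of $(X_1,\dots,X_n)$ given $\mathcal F_{-1}$.

### 4.3. Approximation of the score by sums

Let $\mathcal C$ consist of all $f=F(X_1,\dots,X_m)$, $m\ge1$, where $F$ is bounded and has bounded derivatives of all orders in the $W_i$. By (4.2), $\mathcal C\subset\mathcal H$. Put $\dot f=\sum_iE\,\partial F/\partial W_i$. Let $J$ be the least constant such that $\dot f^2\le J\|f\|_{\mathcal H}^2$ on $\mathcal C$. The score of $X_1,\dots,X_n$ for a common translation $u/\sqrt n$ is

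$$\ell_n=E(\bar s_n\mid X_1,\dots,X_n).$$

**Lemma 2.** *We have $1\le J<\infty$ and $\|\ell_n\|^2\to J$.*

*Proof.* Lemma 1 gives $E\ell_n\bar f_n\to\dot f$. Hence $J\le\liminf\|\ell_n\|^2<\infty$. After truncation it also gives $E\ell_n\bar W_n=1$, so $\liminf\|\ell_n\|\ge1$.

Fix $\epsilon>0$. Since $\ell_n^2$ is uniformly integrable, there are $F_n=F_n(X_1,\dots,X_n)\in\mathcal C$, bounded uniformly in $n$, with $\|F_n-\ell_n\|\le\epsilon$. Put $N=n+\lceil\sqrt n\rceil$ and

$$M_k=E(F_n\mid\mathcal F_{n-kN})-E(F_n\mid\mathcal F_{n-(k+1)N}),\qquad k\ge0.$$

Then $\|M_0\|\le\|F_n\|$. For $k\ge1$, replace the $\xi_j$ with $n-(k+1)N<j\le n-kN$ by independent copies. This translates $W_1,\dots,W_n$ by $h_t=\sum_j\pi_{t-j}(\eta_j'-\eta_j)$. The conditional form of (4.4) gives $\|M_k\|^2\lesssim E|h|^2$. By (4.1), this is $O(n^{-d})$ for $k=1$ and $O(n^{-2d}k^{-2-2d})$ for $k\ge2$. Thus $\sum_{k\ge1}\|M_k\|\to0$.

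Split a long sum of shifts of $F_n$ into its $N$ residue classes, and apply (4.2) to each class, with blocks of length $N$ in place of the $\xi_t$. This gives $\|F_n\|_{\mathcal H}\le\sqrt N(\|F_n\|+o(1))$. Since $\dot F_n=\sqrt n\,EF_n\ell_n$, the definition of $J$ yields

$$\|\ell_n\|^2-\epsilon\|\ell_n\|\le\sqrt J\,(\|\ell_n\|+\epsilon)+o(1).$$

Let $n\to\infty$ and then $\epsilon\to0$. □

By rescaling a maximizing sequence, choose $f^k\in\mathcal C$ with $\dot f^k=\|f^k\|_{\mathcal H}^2\to J$. Expanding the square, and then using $E\ell_n\bar W_n=1$, we obtain

$$(4.5)\qquad \lim_k\lim_n\|\ell_n-\bar f_n^k\|=0,\qquad \lim_k\langle f^k,W\rangle=1.$$

**Lemma 3.** *For $f\in\mathcal C$, the variable $f-\dot fz$ is an $\mathcal H$-limit of features. Consequently $1-R^2\le1/J$.*

*Proof.* Let $\chi$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put

$$W_t^M=\sum_j\chi(j/M)\Pi_j(Y_{t-j}-Y_{t-j-1})=\sum_j(b_j^Mz_{t-j}+\pi_j^M\eta_{t-j}).$$

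For $j\le M$ we have $b_j^M=1\{j=0\}$ and $\pi_j^M=\pi_j$. For $j>M$,

$$|\pi_j^M|\lesssim j^{-1-d},\qquad |b_j^M|\lesssim M^{1-d}j^{d-2}.$$

For $j\le4M$, the last bound follows from $b_j^M=\sum_i(\pi_i^M-\pi_i)a_{j-i}$. For $j>4M$, it follows from the bound on $a_j-a_{j-1}$. Thus $W_t^M\to W_t$ in $L^2$. Both coefficient sequences sum to zero, so $\|W^M\|_{\mathcal H}=0$ for finite $M$.

Write $f=F(\mathbf W)$ with $\mathbf W=(W_1,\dots,W_m)$, suppressing the signs. Let $\gamma=E\nabla F(\mathbf W)$ and $U^M=F(\mathbf W^M)-\gamma\cdot\mathbf W^M$, where $\mathbf W^\infty=\mathbf W$. For $l<0$, let $\delta_l$ be the contribution of $\xi_l$ to $\mathbf W^M$. Uniformly in $M\le\infty$, we have $\sum_l\|\delta_l\|_4\lesssim1$ and $\|\delta_l\|_4\lesssim1/|l|$. Taylor expansion about $\mathbf W^M-\delta_l$ gives

$$\|\mathcal P_lU^M\|\lesssim\|\delta_l\|_4\Big\{\|\delta_l\|_4+\|\mathbf W^M-\mathbf W\|+\|E(\nabla F(\mathbf W)\mid\mathcal F_{l-1})-\gamma\|\Big\}.$$

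The expression in braces tends to zero as $M\to\infty$ and $l\to-\infty$. For fixed $l$, $\mathcal P_l(U^M-U^\infty)\to0$ in $L^2$. Hence $\sum_l\|\mathcal P_l(U^M-U^\infty)\|\to0$.

By (4.2), the shifted features $F(\mathbf W^M)$ converge in $\mathcal H$ to $f-\gamma\cdot\mathbf W$, which is at distance zero from $f-\dot fz$. Now (2.1) gives $\|f\|_{\mathcal H}^2\ge\dot f^2(1-R^2)$. □

### 4.4. Translations that vary over time

To pass from constant translations to step functions, we need to cut the series at a point.

**Lemma 4.** *The joint law of $(\xi_t)_{t\le0}$ and $(X_t)_{t\ge1}$ is absolutely continuous with respect to the product of their laws.*

*Proof.* Put $u_t=z_11\{t=1\}+\sum_{j\ge t}\pi_j\eta_{t-j}$. This sequence is $\mathcal F_0$-measurable, and it lies in $\ell^2$ almost surely because $\sum j\pi_j^2<\infty$. The sequence $(W_t-u_t,S_t)_{t\ge1}$ is independent of $\mathcal F_0$. Let $\lambda$ be its law and $\lambda^h$ the translate by $h$.

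A finitely supported translation $h$ is produced by adding the $\ell^2$ sequence $a*h$ to $(\eta_t)_{t\ge1}$. Kakutani's theorem [8] says that products of equivalent measures are equivalent if their squared Hellinger distances are summable. With (C), it gives $\lambda^h\ll\lambda$.

For general $h\in\ell^2$, apply (4.4) from time $k$. It shows that $\lambda^{h1_{[1,k]}}\to\lambda^h$ in total variation, so again $\lambda^h\ll\lambda$. Thus the joint law is dominated by a product measure, and therefore by the product of its own marginals. □

Identify $h\in\mathbb R^n$ isometrically with the function $\sqrt n\,h_{\lceil n\tau\rceil}$ in $L^2(0,1)$. Put

$$W_t^0=z_t+\sum_{j<t}\pi_j\eta_{t-j}.$$

Let $Q_n(h,c)$ be the law of $(W_t^0+h_t,S_t)_{1\le t\le n}$ under the tilt $c/\sqrt n$, without recentering.

**Lemma 5.** *Let $c_n\to c$.*

(a) *If $|h_n|\to0$, then $Q_n(h_n,c_n)-Q_n(0,c_n)\to0$ in total variation.*

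(b) *If $h_n\to h$ in $L^2(0,1)$, then*

$$\liminf_n\operatorname{aff}\big(Q_n(0,0),Q_n(h_n,c_n)\big)\ge e^{-\Sigma/8},\qquad \Sigma=J\|h\|^2+2c\int h+c^2.$$

*Proof.* Let $f=f^k$ be as in (4.5). We write $\approx$ when a difference tends to zero in probability as $n\to\infty$ and then $k\to\infty$. All finite translations below give equivalent laws, by (C).

*Step 1: a constant translation.* Let $X=(X_1,\dots,X_n)$. Let $X^u$ be its translate by $u/\sqrt n$ in each coordinate, with likelihood ratio $L_u$. Put $T=\bar f_n$. Taylor's formula and the ergodic theorem give $T(X^u)=T(X)+u\dot f+o_{L^1}(1)$, uniformly for bounded $u$.

Take a smooth $\Phi$ with $|\Phi|\le1$ and a smooth $\chi\ge0$ of compact support. Set $\Phi_u=\Phi\chi(T)e^{-uT+u^2\dot f/2}$. By Lemma 1,

$$\frac d{du}E\Phi_u(X^u)=E\big[\Phi_u(X^u)\{\ell_n(X)-T(X^u)+u\dot f\}\big].$$

Integrate in $u$ and take the supremum over $\Phi$. For bounded $u$, with a constant independent of $n$ and $k$, this gives

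$$E\,\chi(T)\big|L_ue^{-uT+u^2\dot f/2}-1\big|\lesssim\|\ell_n-T\|+o(1).$$

By (4.5) and tightness of $T$,

$$(4.6)\qquad \log L_u\approx u\bar f_n-u^2J/2.$$

The limit law of $L_u$ is lognormal with mean one. Hence $L_u$ is uniformly integrable and the two laws are mutually contiguous.

*Step 2: adjoining the past.* Let $\rho$ be the density in Lemma 4, and let $\rho_n$ be its restriction to $((\xi_t)_{t\le0},X)$. When this past is also observed, the likelihood ratio is $L_u\,\rho_n(X^{-u})/\rho_n(X)$.

Under the product law, $\rho_n\to\rho$ in $L^1$. Also, $\rho$ can be approximated in $L^1$ by bounded functions $\rho'$ of the past and finitely many $X_t$ that are Lipschitz in the $W_t$. For such functions $\rho'(X^{-u})-\rho'(X)\to0$. Uniform integrability of $L_{-u}$ keeps the approximation error small in probability after translation. Therefore $\rho_n(X^{-u})\to\rho$ in probability under the product law, and hence under the joint law. Under the joint law $\rho>0$. So (4.6) remains valid with the past observed.

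*Step 3: step functions.* We use an elementary fact. If a uniformly integrable likelihood ratio is approximated in probability by a statistic, the approximation persists on any smaller $\sigma$-field for which that statistic is measurable. To see this, truncate the statistic and take conditional expectations.

Apply Step 2 with origin $\lfloor n\tau\rfloor$, and reduce the observations to $\mathbf X_n$. For $h=u1_{(\tau,1]}$, the likelihood ratio of translation by $h(t/n)/\sqrt n$ satisfies

$$(4.7)\qquad \log L^h\approx n^{-1/2}\sum_th(t/n)(f_t-Ef)-J\|h\|^2/2.$$

We have $L^{h+h'}(\mathbf X_n)=L^h(\mathbf X_n)L^{h'}(\mathbf X_n-h)$. Contiguity permits the use of (4.7) in the second factor, where the sum decreases by $\dot f\int hh'+o_p(1)$. Thus (4.7) holds for $h+h'$, and by induction for every step function.

*Step 4: the tilt.* Tilt $\xi_0,\dots,\xi_n$. The density is bounded in $L^2$ and equals $\exp\{c\bar W_n-c^2/2+o_p(1)\}$, because $\|W-z\|_{\mathcal H}=0$. The same expansion therefore holds for its restriction $L'$ to $\mathbf X_n$.

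For large $n$, $L'$ is arbitrarily close in $L^1$ to a fixed bounded Lipschitz function of $\bar W_n$. Translation by $h_n$ changes $\bar W_n$ by at most $|h_n|$. Together with (4.4), this proves (a), since $W-W^0$ is $\mathcal G_0$-measurable.

For a step function $h$, tilting and then translating gives the likelihood ratio $L^h(\mathbf X_n)L'(\mathbf X_n-h)$. By (4.5) and (4.7), its logarithm converges in law to $N(-\Sigma/2,\Sigma)$. Its square root is bounded in $L^2$, so the affinity tends to $e^{-\Sigma/8}$. Reducing $\mathbf X_n$ to $(W^0,S)$ proves (b) for step functions. Part (a) extends it to all $h$. □

### 4.5. The shocks before the sample

For $0<\tau<1$ and $y>0$, define

$$v(\tau)=\frac{\tau^{-d}}{\alpha\Gamma(1-d)},\qquad K(\tau,y)=\frac{\sin\pi d}{\pi}\,\frac{(y/\tau)^d}{\tau+y}.$$

The Mellin calculation in Lemma 7 shows that $K$ is a bounded operator from $L^2(0,\infty)$ to $L^2(0,1)$. Put

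$$\mathcal E(u,c)=\min_{\gamma\in L^2(0,\infty)}\Big\{\|\gamma\|^2+\|uv-K\gamma\|^2+(J-1)\|uv-K\gamma-c\|^2\Big\}.$$

**Lemma 6.** *If $(u_n,c_n)\to(u,c)$, then*

$$\liminf_n\operatorname{aff}(P_{n,0,0},P_{n,u_n,c_n})\ge e^{-\mathcal E(u,c)/8}.$$

*Proof.* Apply the filter $(\pi_j)_{j<t}$ to $\log|r_t-\mu|-\theta-E\log|\varepsilon_t|$, using the constants of the unperturbed model. This is an invertible operation. So the data are equivalent to the signs and

$$W_t^0-m_n+u_nn^{d-1/2}\Pi_{t-1}+\sum_{k\ge0}K_{t,k}(z_{-k}-m_n),\qquad 1\le t\le n,$$

where

$$K_{t,k}=\sum_{j<t}\pi_ja_{t+k-j}=-\sum_{i=0}^ka_i\pi_{t+k-i}.$$

The variables $z_{-k}$, $k\ge0$, are independent of $(W^0,S)$. Splitting the last sum at $k/2$ gives $|K_{t,k}|\lesssim t^{-d}(k+1)^{d-1}$. By (4.1),

$$nK_{\lceil n\tau\rceil,\lfloor ny\rfloor}\to\frac{d\sin\pi d}{\pi}\int_0^yx^{d-1}(\tau+y-x)^{-1-d}dx=K(\tau,y),$$

and the left side is dominated by a multiple of $\tau^{-d}y^{d-1}$.

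Fix $\delta>0$. These kernels converge in $L^2((0,1)\times(\delta,\infty))$. Approximate the limit by step kernels and apply the central limit theorem. Under either hypothesis, the sum over $k\ge\delta n$ then converges in law, in $L^2(0,1)$, to $\int_\delta^\infty K(\cdot,y)\,dB(y)$, where $B$ is a Brownian motion. By Skorokhod's representation and Lemma 5(a), we may replace the sum by the projection of this limit on $\mathbb R^n$, at a cost of $o(1)$ in total variation.

Given $\gamma$, put $\gamma_\delta=c1_{(0,\delta]}+\gamma1_{(\delta,\infty)}$. Under both hypotheses the data are now the same function of three independent objects.

1. The first is $(z_{-k})_{k<\delta n}$, which is tilted under the alternative. Its affinity tends to $e^{-\delta c^2/8}$.
2. The second is a Brownian motion on $(\delta,\infty)$, to which we give drift $\gamma$ under the alternative. Its affinity is $\exp(-\int_\delta^\infty\gamma^2/8)$.
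3. The third is $(W^0+h_n,S)$. Under the null, $h_n=0$. Under the alternative, $h_n$ collects the deterministic terms and subtracts the effect of the drift, so $h_n\to uv-K\gamma_\delta-c$ in $L^2(0,1)$.

Apply Lemma 5(b) to the third object, and use

$$J\|h-c\|^2+2c\int(h-c)+c^2=\|h\|^2+(J-1)\|h-c\|^2.$$

Multiply the three affinities, let $\delta\to0$, and optimize over $\gamma$. □

For any $J\ge1$, let $I(J)$ and $I_*(J)$ be given by (3.2) with $\sinh\pi\kappa=\sqrt{J-1}\,\sin\pi d$. Both are strictly increasing in $J$.

**Lemma 7.** *For any $J\ge1$, we have $\mathcal E(1,0)=I(J)$ and $\min_c\mathcal E(1,c)=I_*(J)$. Moreover, with minima over $\phi\in L^2(0,1)$ such that $\int\phi v=1$,*

$$(4.8)\qquad \frac1{I(J)}=\min\Big\{\|K^*\phi\|^2+\frac1J\|\phi\|^2\Big\},$$

$$(4.9)\qquad \frac1{I_*(J)}=\min\Big\{\|K^*\phi\|^2+\frac1J\|\phi\|^2+\Big(1-\frac1J\Big)\Big(\int\phi\Big)^2\Big\}.$$

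*Proof.* Write $(\cdot,\cdot)$ for the inner product of $L^2(0,1)$. For a positive invertible operator $B$, completing the square gives

$$\min_\gamma\{\|\gamma\|^2+(v-K\gamma,B(v-K\gamma))\}=(v,(B^{-1}+KK^*)^{-1}v).$$

The reciprocal of this number is the minimum of $(\phi,(B^{-1}+KK^*)\phi)$ subject to $(\phi,v)=1$. For $\mathcal E(1,0)$ we have $B^{-1}\phi=\phi/J$. After minimization over $c$ we have $B^{-1}\phi=\phi/J+(1-1/J)\int\phi$. It remains to evaluate these two numbers, which we do by Wiener–Hopf factorization.

The transform $\hat\phi(p)=\int_0^1\phi(\tau)\tau^{p-1/2}d\tau$ maps $L^2(0,1)$ isometrically onto the Hardy space $H^2$ of $\operatorname{Re}p>0$. The beta integral shows that on the imaginary axis

$$\int_0^\infty K^*\phi(y)\,y^{p-1/2}dy=\frac{\sin\pi d}{\cos\pi(d+p)}\,\hat\phi(p).$$

Define

$$M(p)=J^{-1/2}\frac{\Gamma(p+\frac12+d)\,\Gamma(p+\frac12-d)}{\Gamma(p+\frac12+i\kappa)\,\Gamma(p+\frac12-i\kappa)}.$$

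By Stirling's formula, $M$ and $1/M$ are bounded analytic functions on the right half-plane. The reflection formula gives

$$|M(i\lambda)|^2=\frac{\cosh^2\pi\lambda+\sinh^2\pi\kappa}{J(\cosh^2\pi\lambda-\sin^2\pi d)}=\frac1J+\frac{\sin^2\pi d}{|\cos\pi(d+i\lambda)|^2}.$$

Thus $\|K^*\phi\|^2+\|\phi\|^2/J=\|M\hat\phi\|_{H^2}^2$. Put $Q(\phi,\phi')=(\phi,(J^{-1}+KK^*)^{-1}\phi')$. The reproducing kernel of $H^2$ at real $p,p'>0$ is $1/(p+p')$, so

$$Q(\tau^{p-1/2},\tau^{p'-1/2})=\frac1{(p+p')M(p)M(p')}.$$

Take $p=p'=\frac12-d$ and use $J=|\sin\pi(d+i\kappa)|^2/\sin^2\pi d$. This gives

$$Q(v,v)=I_0J\Big|\frac{\Gamma(1-d+i\kappa)}{\Gamma(1-d)}\Big|^4=I_0\Big|\frac{\Gamma(d)\,\Gamma(1-d+i\kappa)}{\Gamma(d+i\kappa)\,\Gamma(1-d)}\Big|^2.$$

This equals $I(J)$, because $|\Gamma(x)/\Gamma(x+i\kappa)|^2=\prod_{k\ge0}(1+\kappa^2/(k+x)^2)$.

Similarly,

$$\Big(1-\frac1J\Big)Q(1,1)=\frac{\kappa^2}{d^2},\qquad \frac{Q(v,1)^2}{Q(v,v)Q(1,1)}=\frac{1-2d}{(1-d)^2}.$$

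By the rank-one inversion formula, the second number is

$$Q(v,v)\Big\{1-\frac{1-2d}{(1-d)^2}\,\frac{\kappa^2}{\kappa^2+d^2}\Big\}=I(J)\,\frac{1+\kappa^2/(1-d)^2}{1+\kappa^2/d^2}=I_*(J).\qquad\square$$

### 4.6. Statistics that match the bound

Let $w$ and $g(\cdot)$ be as in Section 2, but do not yet require $\int\omega_i=0$. Put

$$\phi_w(\tau)=\frac\alpha{\Gamma(d)}\int_0^1w(t)(t-\tau)_+^{d-1}dt,\qquad \tau<1,$$

and let $\phi$ be its restriction to $(0,1)$.

**Lemma 8.** *Along any regular sequence,*

$$A_n=n^{-1/2-d}\sum_tw(t/n)x_t-n^{-1/2}\sum_t\{g_t(t/n)-Eg_t(t/n)\}\xrightarrow{d}N(0,V),$$

*where*

$$(4.10)\qquad V=V(w,g)=\|K^*\phi\|^2+\int_0^1\|\phi(\tau)z-g(\tau)\|_{\mathcal H}^2\,d\tau.$$

*The infimum of $V$ equals the infimum in (4.8) with $1/J$ replaced by $1-R^2$. Under the constraints $\int\omega_i=0$, the same is true with (4.9).*

*Proof.* First fix the model. The first sum is $n^{-1/2}\sum_j\phi_n(j/n)z_j$, where the step functions $\phi_n$ converge to $\phi_w$ in $L^2(-\infty,1)$ by (4.1). Approximate $\phi_w$ by step functions of compact support and use the central limit theorem in $\mathcal H$. The beta integrals

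$$\int_0^t(t-\tau)^{d-1}K(\tau,y)\,d\tau=(t+y)^{d-1},\qquad \frac\alpha{\Gamma(d)}\int_0^t(t-\tau)^{d-1}v(\tau)\,d\tau=1$$

give $\phi_w(-y)=K^*\phi(y)$ and $\int\phi v=\int w$. This proves (4.10).

For a regular sequence, couple $\xi_t^{(n)}\to\xi_t$ almost surely, independently over $t$. The shocks and features then converge in $L^2$. For the filtration of the coupled variables, dominated convergence gives $\sum_l\|\mathcal P_l(g^{(n)}-g)\|\to0$. By (4.2), $A_n$ changes by $o_p(1)$.

As $w$ ranges over all step functions, the functions $\phi$ are dense in $L^2(0,1)$, because fractional integration is injective. Hence those with $\int w=1$ are dense in $\{\int\phi v=1\}$. By (2.1), the infimum over $g$ of the integral in (4.10) is $(1-R^2)\|\phi\|^2$. Under the constraints $\int\omega_i=0$, it is $(\int\phi)^2+(1-R^2)\|\phi-\int\phi\|^2$. These are the asserted expressions. □

### 4.7. Proofs of the main results

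*Proof of Theorem.* (i) In $A_n$, replace $x_t$ by $\log|r_t-\mu|-\theta-E\log|\varepsilon_t|$. The added noise contributes $O_p(n^{-d})$. The resulting statistic $A_n'$ converges to $N(u,V)$ under $P_{n,u,0}$.

Let $\lambda_n$ be $(uA_n'-u^2/2)/V$, truncated to $[-b,b]$. Let $p_0,p_u$ be densities of the two laws. Then

$$(4.11)\qquad \int\big(\sqrt{p_u}\,e^{-\lambda_n/4}-\sqrt{p_0}\,e^{\lambda_n/4}\big)^2=E_ue^{-\lambda_n/2}+E_0e^{\lambda_n/2}-2\operatorname{aff}(P_{n,0,0},P_{n,u,0}).$$

As $n\to\infty$ and then $b\to\infty$, both expectations tend to $e^{-u^2/(8V)}$. By Lemmas 6 and 7, the upper limit of (4.11) is at most

$$2e^{-u^2/(8V)}-2e^{-u^2I(J)/8}.$$

It follows that $V\ge1/I(J)$ for all $w$ and $g$. If $1-R^2<1/J$, choose $J'>J$ with $1-R^2\le1/J'$. Lemma 8 would then give $\inf V\le1/I(J')<1/I(J)$, a contradiction. With Lemma 3, we conclude that

$$(4.12)\qquad 1-R^2=1/J.$$

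In particular $R<1$, $I(J)=I$ and $I_*(J)=I_*$.

Now choose $w,g$ so that $V\to1/I$. Then (4.11) tends to zero in the iterated limit. Since $A_n'$ is tight, it follows that $\log(p_u/p_0)-uIA_n'+u^2I/2$ tends to zero in probability in that limit. Define $\Delta_n=\log(p_1/p_0)+I/2$ and compare the expansions for $u$ and for $1$. This gives (3.3).

(ii) Let $c_*$ minimize $\mathcal E(1,c)$. Then $\mathcal E(u,c_*u)=u^2I_*$. Without leverage, the tilt does not change the law of $\varepsilon_t$. If $\int\omega_i=0$, the centering in $A_n$ contributes $O(n^{-1/2})$ and may be omitted. Hence the same statistic $A_n'$ converges to $N(u,V)$ under each $P_{n,u,c_*u}$. By Lemma 8 and (4.12), the infimum of such $V$ is $1/I_*$. The argument based on (4.11) proves LAN with information $I_*$.

We have $\sigma^2=e^{2\theta}E\varepsilon_t^2\exp\sum_j\Lambda(2a_j)$. Tilting by $\lambda=O(n^{-1/2})$ and recentering replaces $\Lambda(2a_j)$ by

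$$\Lambda(\lambda+2a_j)-\Lambda(\lambda)-2a_j\Lambda'(\lambda)=\Lambda(2a_j)+O(|\lambda|a_j^2).$$

Therefore $n^{1/2-d}(SR_n-SR)\to-u\,SR$. The local asymptotic minimax theorem [13, Theorem 3.11.5] states that, under LAN with information $I_*$, a parameter with local derivative $D$ has the risk bound $EL(N(0,D^2/I_*))$. This is (3.4).

(iii) *Fixed weights.* Call a feature *compact* if $m\ge8$ and $G$ has compact support. By adding arguments, cutting off, and using (4.2) with dominated convergence, every feature is an $\mathcal H$-limit of compact features. Fix a list $g^1,g^2,\dots$ of compact features that is $C^1$-dense among them for each $m$. The list does not depend on the model.

We first show that (2.2), with fixed weights and features from this list, satisfies

$$(4.13)\qquad n^{1/2-d}(\widetilde{SR}-SR_n)=-SR\cdot A_n+o_p(1).$$

We omit the index $n$ from the parameters. All moment bounds below are uniform along a regular sequence. The centered returns are martingale differences, so $\hat\mu-\mu=O_p(n^{-1/2})$.

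Put $Z_t=(r_t-\mu)^2/(2\sigma^2)$. It differs by a martingale difference from

$$(4.14)\qquad \tfrac12\prod_{j\ge0}\exp\{2a_jz_{t-j}-\Lambda(2a_j)\}.$$

Each factor is $1+2a_jz_{t-j}$ plus a centered remainder of norm $O(a_j^2)$. On expanding, (4.14) becomes the sum of $\frac12+x_t$, first-order remainders with summable norms, and higher-order terms whose covariance at lag $l$ is $O(\varrho_l^2)$. Hence

$$\log(\hat\sigma_w/\sigma)=n^{-1}\sum_tw(t/n)x_t+o_p(n^{d-1/2}).$$

This is the reduction principle of Ho and Hsing [7] used in [6].

As a function of $\mathbf r=(r_1-\mu,\dots,r_m-\mu)$, a compact feature is homogeneous of degree zero and smooth away from the origin. With $g'=\sum_i\partial_ig$, it therefore satisfies, for all $y$,

$$|g'(\mathbf r)|\lesssim|\mathbf r|^{-1},\qquad |g(\mathbf r-y\mathbf 1)-g(\mathbf r)+yg'(\mathbf r)|\lesssim y^2|\mathbf r|^{-2}.$$

Since $|\mathbf r|^{-2}\le\prod_i|r_i-\mu|^{-2/m}$ and $m\ge8$, condition (B) gives $E|\mathbf r|^{-2}<\infty$. Thus

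$$n^{-1/2}\sum_t\omega(t/n)(\hat g_t-g_t)=-\sqrt n(\hat\mu-\mu)\,\frac1n\sum_t\omega(t/n)g_t'+o_p(1).$$

This is $o_p(1)$ by the ergodic theorem, because $\int\omega=0$. Along a regular sequence, the coupling in Lemma 8 makes $g'$ converge in $L^1$, so the same conclusion holds. This proves (4.13).

*Choice of weights.* Let $w,\omega_1,\dots,\omega_p$ be constant on the dyadic intervals of length $2^{-p}$, with $\int w=1$ and $\int\omega_i=0$. Minimize

$$V(w,g)+p^{-1}\Big(\|w\|^2+\sum_i\|\omega_i\|^2\Big),$$

and let $V_p$ be the value of $V$ at the minimizer. Lemma 8 and density give $V_p\to1/I_*$.

This is a strictly convex quadratic problem in finitely many variables. Its solution is continuous in $d$, $\alpha$, $\langle g^i,z\rangle$ and $\langle g^i,g^j\rangle$. Define $\widetilde{SR}_{n,p}$ and $\hat V_{n,p}$ by inserting estimates of these quantities, with an arbitrary value whenever a formula is undefined. Both $\hat\sigma_w^2$ and the exponent in (2.2) are linear in the weights, and the constraints hold exactly. So (4.13) is preserved if the estimates are consistent and $(\hat d_n-d)\log n\to0$ in probability.

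*Estimation of the constants.* By independence of the $\xi_t$,

$$4EZ_kZ_0=\big(1+O(k^{d-1})\big)\exp\sum_j\{\Lambda(2a_j+2a_{j+k})-\Lambda(2a_j)-\Lambda(2a_{j+k})\}.$$

The exponent is $4\sum_ja_ja_{j+k}+O(k^{d-1})$. Hence, for some $\epsilon>0$,

$$(4.15)\qquad \operatorname{cov}(Z_k,Z_0)=\frac{\alpha^2\,\Gamma(1-2d)}{\Gamma(d)\Gamma(1-d)}\,k^{2d-1}\big(1+O(k^{-\epsilon})\big).$$

Along a regular sequence, the constant is multiplied by $\operatorname{var}(z_t)\to1$.

By (4.14), $\mathcal P_lZ_k/a_k\to z_{l+1}$ in $L^2$ as $k\to\infty$, with norms bounded uniformly over $l\le m$. Since $\sum_l\|\mathcal P_lg\|<\infty$,

$$(4.16)\qquad \operatorname{cov}(Z_k,g)/a_k\to\langle g,z\rangle,\qquad \sum_{|l|\le k}\operatorname{cov}(g_0^i,g_l^j)\to\langle g^i,g^j\rangle.$$

Take $k=\lfloor\exp\sqrt{\log n}\rfloor$. Truncating the series for $x_t$ after $\sqrt n$ terms changes $Z_t$, $g_t$ and their pairwise products by $O(n^{(d-1/2)/2})$ in $L^2$. At lags up to $2k$, the truncated products are $O(\sqrt n)$-dependent. Their sample means therefore have errors $O(n^{-\epsilon'})$ in $L^2$, uniformly in the lag, for some $\epsilon'>0$. Estimating $\mu$ and $\sigma$ adds errors of polynomial order, by the bounds above.

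Since $k=n^{o(1)}$, all these errors are negligible in (4.15) and (4.16). Define $\hat d_n$ by equating $2^{2\hat d_n-1}$ to the ratio of the sample covariances of $Z$ at lags $2k$ and $k$. Then $\hat d_n-d=O_p(k^{-\epsilon})=o_p(1/\log n)$. The sample versions of (4.15) and (4.16), together with (4.1), estimate the remaining constants consistently. □

*Proof of Proposition.* (a) If $z_t$ is normal, Gaussian integration by parts gives $\langle g,z\rangle=\sum_jE\,\partial g/\partial z_j$. This vanishes because the coefficients of $x_t-x_{t-1}$ sum to zero. Thus $R=0$.

Conversely, if $R=0$, Lemma 3 gives $\langle f,z\rangle=\dot f$ on $\mathcal C$. Apply this to the real and imaginary parts of $e^{i\lambda W_1}$. For small $\lambda$, the characteristic function of $W_1-z_1$ is nonzero and cancels, leaving $Ez_1e^{i\lambda z_1}=i\lambda Ee^{i\lambda z_1}$. The characteristic function of $z_1$ is entire, so it equals $e^{-\lambda^2/2}$.

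(b) Take $g$ proportional to $S_1$ in (2.1).

(c) After the rescaling, $W_1=z_1+\lambda^{-1}\sum_j\pi_j\eta_{1-j}$. For $f=\sin(\pi W_1)$ we have $\dot f\to-\pi$, while (4.2) gives $\|f\|_{\mathcal H}=O(1/\lambda)$. Hence $J\to\infty$, and (4.12) applies. □

*Proof of Corollary.* Subtract $\mu$ from $r_t$ and $y_t$. By Wiener's lemma, the inverse filter satisfies $\sum j|b_j'|<\infty$. The sample is equivalent to

$$\sum_{j<t}b_j'y_{t-j}=r_t-\delta_t,\qquad \delta_t=\sum_{j\ge t}b_j'y_{t-j},\qquad 1\le t\le n.$$

Let $m=\lfloor\sqrt n\rfloor$, and let $\delta_t'$ be $\delta_t$ with all $r_j$, $j\le-m$, set to zero. Dominated convergence gives, uniformly for bounded $(u,c)$,

$$\sum_{t\ge1}\|\delta_t-\delta_t'\|\to0,\qquad \sum_{t>m}\|\delta_t\|\to0.$$

Condition on all the shocks and on $(\varepsilon_t)_{t\le0}$. The returns $r_1,\dots,r_n$ are then independent, and adding $h_t$ to them costs $O(\sum_te^{-x_t}|h_t|)$ in total variation.

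Thus, up to $o(1)$ in total variation, $(y_1,\dots,y_n)$ is a function of $n+m$ consecutive returns, and $n-m$ consecutive returns are a function of $(y_1,\dots,y_n)$. Neither function depends on $(u,c)$. The first fact transfers Lemma 6, and the second transfers the statistics $A_n'$. The argument based on (4.11) therefore applies unchanged. Finally, $\operatorname{var}(y_t)=\sigma^2\sum b_j^2$, so the Sharpe ratio again has local derivative $-SR$. □
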